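\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\HK}{\mathcal{H_K}}
\newcommand{\kr}[2]{\langle #1,#2\rangle_{\mathcal K}}
\newcommand{\hn}[1]{\|#1\|_{\bar{\mathcal K}}}
\newcommand{\fz}{f_{\bm z,\lambda}}
\newcommand{\Ez}{\mathcal E_{\bm z}}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\begin{document}

\title{\bf A Short Proof of Learning Rates for Regularized Least-Squares in Reproducing Kernel Kre\u{\i}n Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a one-page proof of the learning rates of Liu, Shi, Huang, Yang and Suykens for constrained least squares with an indefinite regularizer in a reproducing kernel Kre\u{\i}n space (RKKS). Their capacity assumption implies that the space is finite-dimensional and that the empirical norm controls the uniform norm. One comparison of objective values and Hoeffding's inequality then give a rate at least as fast as theirs, without their regularity and eigenvalue assumptions. The constraint radius, which their statement leaves implicit, must be at least the $L^2$ norm of the target: we prove the rate for all such radii and show that it fails for every smaller one. We also consider the weaker assumption that measures capacity on the unit ball of the associated Hilbert space. Under it the statement is false in general, and we prove it when the negative part of the space is finite-dimensional.
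\end{abstract}

\section{Introduction}

Many similarity measures used in learning are symmetric without being positive definite. When such a kernel is a difference of two positive definite kernels, it has an associated reproducing kernel Kre\u{\i}n space (RKKS), which takes the place of the usual reproducing kernel Hilbert space (RKHS) \cite{Bog74,OMCS04}. The inner product of an RKKS takes both signs, so a risk regularized by it may be unbounded below. One can respond by looking for stationary points \cite{OMCS04}. Oglic and G\"artner \cite{OG18} instead minimize a regularized risk over a sphere, and give a Rademacher bound for their method.

Building on that work, Liu, Shi, Huang, Yang and Suykens \cite{LSHYS} derive learning rates for least squares with the indefinite regularizer over a ball of the empirical norm. Their argument writes the solution in terms of an eigenvalue of a non-Hermitian matrix, locates that eigenvalue by Henrici's perturbation theorem, and compares the solution with an auxiliary estimator. It then applies a uniform concentration inequality and the radius iteration of \cite{WYZ06}. We know of no other proof. The recent analysis of conditionally positive definite kernels in \cite{TA26} concerns a different estimator, whose penalty is nonnegative.

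In this paper, we show that these steps can all be omitted. The capacity assumption of \cite{LSHYS} covers the unit ball of the \emph{empirical} norm by finitely many balls of the \emph{uniform} norm. That unit ball is therefore uniformly bounded. This one fact bounds the indefinite regularizer by the empirical norm, and it turns an error bound at the sample points into an error bound everywhere. What remains is the textbook ``basic inequality'' for least squares with fixed design, see, e.g., \cite{vdG00}. Norm comparisons of this kind are familiar in sampling discretization \cite{KKLT22}; our contribution is to notice that one is already contained in the hypotheses.

The same observation shows that the capacity assumption, as stated, holds only in finite-dimensional spaces. We therefore also examine the customary RKHS form of the assumption, which the discussion in \cite{LSHYS} suggests, and give both a counterexample and a positive result in infinite dimensions.

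Section~\ref{sec:pre} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the entire proof of the main theorem. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The infinite-dimensional extension, on which the main proof does not depend, is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

Let $X$ be a compact metric space. We consider an RKKS $\HK=\mathcal H_+\oplus\mathcal H_-\subseteq C(X)$, where $\mathcal H_\pm$ are RKHSs with bounded kernels $k_\pm$. Writing $f=f_++f_-$, its indefinite inner product and its associated Hilbert norm are
\[
\kr fg=\langle f_+,g_+\rangle_{\mathcal H_+}-\langle f_-,g_-\rangle_{\mathcal H_-},
\qquad
\hn f^2=\|f_+\|_{\mathcal H_+}^2+\|f_-\|_{\mathcal H_-}^2 .
\]
The kernel $k=k_+-k_-$ satisfies $f(x)=\kr f{k(x,\cdot)}$.

For $u,v\in\mathbb R^m$, put $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$ and $\|u\|_m^2=\langle u,u\rangle_m$. Given inputs $x_1,\dots,x_m$, we apply this notation to functions through their values at the inputs. The empirical covariance operator $Tf=\frac1m\sum_if(x_i)k(x_i,\cdot)$ then satisfies
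\begin{equation}\label{eq:T}
\kr f{Tf}=\|f\|_m^2 .
\end{equation}
We denote by $\mathcal N(Q,\varepsilon)$ the least number of $\|\cdot\|_\infty$-balls of radius $\varepsilon$ that cover $Q$. Finally, $\pi_B(f)=\max\{-B,\min\{f,B\}\}$, and $(a)_+=\max\{a,0\}$ for a real number $a$.

\section{Problem Setting and Main Results}\label{sec:main}

\subsection{Problem setting}

Let $\rho$ be a Borel probability measure on $X\times[-M,M]$ that is non-degenerate, i.e., its marginal $\rho_X$ has full support. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, let $f_\rho(x)=\mathbb E[y\mid x]$, and put $r_\rho=\|f_\rho\|_\rho$. For an independent sample $\bm z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, define
\[
\Ez(f)=\|f-\bm y\|_m^2,\qquad F(f)=\Ez(f)+\lambda\kr ff .
\]
The estimator of \cite{LSHYS} is
\begin{equation}\label{eq:est}
\fz\in\operatorname*{argmin}_{f\in\mathcal B(r)}F(f),\qquad
\mathcal B(r)=\big\{f\in\operatorname{span}\{k(x_i,\cdot)\}_{i=1}^m:\ \|f\|_m\le r\big\}.
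\end{equation}
A minimizer exists. Indeed, let $\bm K=[k(x_i,x_j)]_{i,j}$. On $\mathcal B(r)$, the vector $u$ of sample values of $f$ ranges over a compact set, and $\kr ff=u^\top\bm K^\dagger u$. All statements below apply to every minimizer.

\subsection{Main results}

We first recall the four assumptions of \cite[Section 3.2]{LSHYS}.

\begin{assumption}[target]\label{a1}
$f_\rho\in\HK$, and $|f_\rho|\le M^*$ almost everywhere for some $M^*\ge1$.
\end{assumption}
Enlarging $M$ if necessary, we take $M\ge M^*$.

\begin{assumption}[regularity]\label{a2}
For some $0<\beta\le1$ and $C_0>0$, and all $\lambda>0$,
\[
\inf_{f\in\HK}\big\{\|f-f_\rho\|_\rho^2+\lambda\kr f{Tf}\big\}\le C_0\lambda^\beta .
\]
\end{assumption}

\begin{assumption}[capacity]\label{a3}
For constants $s,C_s>0$, the set $\mathcal B_1=\{f\in\HK:\kr f{Tf}\le1\}$ satisfies
\[
\log\mathcal N(\mathcal B_1,\varepsilon)\le C_s\varepsilon^{-s}\qquad\text{for all }\varepsilon>0 .
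\]
\end{assumption}

\begin{assumption}[eigenvalues]\label{a4}
The largest and smallest eigenvalues of $\bm K$ satisfy $\sigma_1\ge c\,m^{\eta_1}$ and $\sigma_m\le-c'm^{\eta_2}$ for constants $c,c',\eta_1,\eta_2>0$. Put $\eta=\min\{\eta_1,\eta_2\}$.
\end{assumption}

\rem Since $T$ depends on the inputs, Assumption~\ref{a3} is a condition on the sample. We require it only of the sample actually drawn. Precisely, ``with confidence $1-\delta$'' means that there is a set of samples of probability at least $1-\delta$ on which the hypotheses imply the conclusion. This includes the case where the hypotheses hold almost surely.

\medskip
Our main result uses only two of the assumptions.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a3}, there is a constant $C$, depending only on $\HK,\rho,M$ and $C_s$, such that for every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,
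\begin{equation}\label{eq:main}
\|\pi_{M^*}(\fz)-f_\rho\|_\rho^2\le C\Big(\lambda^2+\frac1m\log\frac2\delta+(r_\rho-r)_+^2\Big)
\qquad\text{for all }\lambda,r>0 .
\end{equation}
\end{theorem}

\begin{corollary}[the main theorem of \cite{LSHYS}]\label{cor}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $r\ge r_\rho$, and take $\lambda=m^{-\gamma}$ with $0<\gamma\le1$. For any $\epsilon>0$ with $\epsilon\neq2$, with confidence $1-\delta$,
\begin{equation}\label{eq:rate}
\|\pi_{M^*}(\fz)-f_\rho\|_\rho^2\le\widetilde C\Big(\log\frac2\epsilon\Big)^2\log\frac2\delta\;m^{-\Theta},
\end{equation}
where $\widetilde C$ does not depend on $m$, $\delta$ or $r$, and
\begin{equation}\label{eq:Theta}
\Theta=\min\Big\{\gamma\beta,\ \gamma+\eta-1,\ \frac{2-s\gamma(1-\beta)}{2(1+s)},\ \frac{2-s(1-\eta)}{2(1+s)},\ \frac{1-s(\gamma+s\gamma-1)(2+s)-s\epsilon}{1+s}\Big\}.
\end{equation}
Moreover, $\Theta$ may be replaced by $\min\{2\gamma,1\}\ge\Theta$.
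\end{corollary}

\rem
\textit{i}) The statement in \cite{LSHYS} does not specify $r$, although the remark after its first assumption motivates the constraint as a ball containing $f_\rho$. The condition $r\ge r_\rho$ loses nothing, because convergence fails for every fixed $r<r_\rho$ (Proposition~\ref{prop:radius}). Any $r\ge M^*$ is admissible. Since \eqref{eq:main} is uniform in $r$, the radius may also depend on $m$ and on the data.

\textit{ii}) The further restrictions on $\gamma,\eta,\epsilon$ in \cite{LSHYS} ensure $\Theta>0$, and we do not need them. At $\epsilon=2$ the right side of \eqref{eq:rate} vanishes. The proof in \cite{LSHYS} takes $0<\epsilon<1$, and in that range our $\widetilde C$ is independent of $\epsilon$.

\medskip
In RKHS theory one usually covers a different set, the Hilbert ball $U=\{f\in\HK:\hn f\le1\}$:
\begin{equation}\label{eq:U}
\log\mathcal N(U,\varepsilon)\le C_s\varepsilon^{-s}\qquad\text{for all }\varepsilon>0 .
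\end{equation}
With \eqref{eq:U} in place of Assumption~\ref{a3}, the bound \eqref{eq:rate} can fail for every choice of radius (Proposition~\ref{prop:inf}). It remains true when $\mathcal H_-$ is finite-dimensional, whatever the dimension of $\mathcal H_+$.

\begin{theorem}\label{thm:ext}
Suppose that Assumption~\ref{a1} and \eqref{eq:U} hold and that $\dim\mathcal H_-<\infty$. Take $\lambda=m^{-\gamma}$ with $0<\gamma\le1$. With confidence $1-\delta$, for all $r\ge r_\rho$,
\[
\|\pi_{M^*}(\fz)-f_\rho\|_\rho^2\le C\log\frac2\delta\;m^{-\Theta'},\qquad
\Theta'=\min\Big\{\gamma,\frac{2-s\gamma}{2+s}\Big\},
\]
where $C$ does not depend on $m$, $\delta$ or $r$. For all $0<\beta\le1$ and $\eta,\epsilon>0$, we have $\Theta'\ge\Theta$.
\end{theorem}

\section{Proof of the Main Result}\label{sec:proof}

We extract a norm comparison from the capacity assumption, bound the noise, and compare $\fz$ with a multiple of $f_\rho$.

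\subsection{Compare Norms}

\begin{lemma}\label{lem:cap}
If a sample satisfies Assumption~\ref{a3}, then, with $L=e^{C_s}$,
\begin{equation}\label{eq:norm}
\|f\|_\infty\le L\|f\|_m\qquad\text{for all }f\in\HK .
\end{equation}
Moreover, $\HK$ is finite-dimensional and equals $\operatorname{span}\{k(x_i,\cdot)\}_{i=1}^m$.
\end{lemma}

\begin{proof}
Let $\|f\|_m\le1$. By \eqref{eq:T}, the segment from $-f$ to $f$ lies in $\mathcal B_1$. It has length $2\|f\|_\infty$ and is covered by at most $L$ balls of diameter $2$, so $\|f\|_\infty\le L$. Scaling gives \eqref{eq:norm}, also when $\|f\|_m=0$.

In particular, only the zero function of $\HK$ vanishes at all the inputs, so $\dim\HK\le m$. If the span were a proper subspace, counting dimensions would give $f\ne0$ with $f(x_i)=\kr f{k(x_i,\cdot)}=0$ for all $i$, which is impossible.
\end{proof}

\subsection{Estimate Sample Error}

Let $\xi_i=y_i-f_\rho(x_i)$ denote the noise.

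\begin{lemma}\label{lem:noise}
Fix a subspace $V\subseteq\HK$ of dimension at most $d$, where $1\le d<\infty$. There is $C=C(d,M,r_\rho)$ such that, with $w=C\sqrt{\log(2/\delta)/m}$ and with confidence $1-\delta$,
\[
|\langle\xi,h\rangle_m|\le w\|h\|_m\quad\text{for all }h\in V,
\qquad\text{and}\qquad
\|f_\rho\|_m\le r_\rho+w .
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality \cite{Hoe63} states that a sum of independent centered variables with ranges of lengths $\ell_i$ exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_i\ell_i^2)$.

Condition on the inputs, and choose a $\langle\cdot,\cdot\rangle_m$-orthonormal basis $\{e_j\}$ of the image of $V$ in $\mathbb R^m$. It has at most $d$ elements. The $\xi_i$ are independent and centered, with ranges of length $2M$. Hence, with confidence $1-\delta/2$, we have $\langle\xi,e_j\rangle_m^2\le2M^2\log(4d/\delta)/m$ for all $j$. The Cauchy--Schwarz inequality gives the first claim.

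Likewise, $\|f_\rho\|_m^2-r_\rho^2\le M^2\sqrt{\log(2/\delta)/(2m)}$ with confidence $1-\delta/2$. If $r_\rho>0$, dividing by $\|f_\rho\|_m+r_\rho\ge r_\rho$ gives the second claim. If $r_\rho=0$, then $\|f_\rho\|_m=0$ almost surely.
\end{proof}

\subsection{Derive Learning Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that some sample satisfies Assumption~\ref{a3}, so that $\dim\HK<\infty$. Then $|\kr fg|\le a\|f\|_\infty\|g\|_\infty$ for a constant $a$ depending only on $\HK$. Consider any sample that satisfies Assumption~\ref{a3} and the conclusion of Lemma~\ref{lem:noise} with $V=\HK$. By \eqref{eq:norm},
\[
|\kr fg|\le A\|f\|_m\|g\|_m\quad\text{for all }f,g\in\HK,\qquad A:=aL^2 .
\]
If $A\lambda>1/2$, the left side of \eqref{eq:main} is at most $4M^2\le16M^2A^2\lambda^2$. So suppose $A\lambda\le1/2$.

Let $g=\theta f_\rho$, where $\theta\in[0,1]$ is the largest number with $\|g\|_m\le r$. Then $g\in\mathcal B(r)$ by Lemma~\ref{lem:cap}, $\|g\|_m\le M$, and
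\begin{equation}\label{eq:Delta}
\Delta:=\|g-f_\rho\|_m=(\|f_\rho\|_m-r)_+\le w+(r_\rho-r)_+ .
\end{equation}
Put $h=\fz-g$. Minimality of $\fz$ gives
\begin{align*}
0\ge F(g+h)-F(g)
&=\|h\|_m^2+\lambda\kr hh+2\langle g-f_\rho-\xi,h\rangle_m+2\lambda\kr gh\\
&\ge\tfrac12\|h\|_m^2-2(\Delta+w+AM\lambda)\|h\|_m .
\end{align*}
Thus $\|h\|_m\le4(\Delta+w+AM\lambda)$. Clipping at $M^*$ does not increase the distance to $f_\rho$, so \eqref{eq:norm} yields
\[
\|\pi_{M^*}(\fz)-f_\rho\|_\rho\le\|\fz-f_\rho\|_\infty\le L(\|h\|_m+\Delta)\le L(5\Delta+4w+4AM\lambda).
\]
Squaring and using \eqref{eq:Delta} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The right side of \eqref{eq:main} is at most $3C\log(2/\delta)\,m^{-\min\{2\gamma,1\}}$, and $\Theta\le\gamma\beta\le\min\{2\gamma,1\}$. The factor $(\log(2/\epsilon))^2$ is a positive constant, and it exceeds $(\log2)^2$ when $\epsilon<1$.
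\end{proof}

\section{Counterexamples}\label{sec:ex}

This section shows that neither the radius condition in Corollary~\ref{cor} nor the condition on $\mathcal H_-$ in Theorem~\ref{thm:ext} can be dropped. In both examples one may take $\beta=s=1$, $\gamma=\epsilon=1/2$ and $\eta_1=\eta_2=3/4$. These values meet all the restrictions in \cite{LSHYS} and give $\Theta=1/4$. Assumption~\ref{a2} with $\beta=1$ follows from Assumption~\ref{a1} by choosing $f=f_\rho$.

\subsection{A small radius}

\begin{proposition}\label{prop:radius}
Let $\dim\HK<\infty$, as Assumption~\ref{a3} implies, and fix $0<r<r_\rho$. For any choice of $\lambda$, almost surely,
\[
\liminf_{m\to\infty}\|\pi_{M^*}(\fz)-f_\rho\|_\rho\ge r_\rho-r .
\]
\end{proposition}

\begin{proof}
The empirical Gram matrix of an $L^2_{\rho_X}$-orthonormal basis of $\HK$ converges almost surely to the identity. Hence $\|\pi_{M^*}(\fz)\|_\rho\le\|\fz\|_\rho\le(1+o(1))r$, and the triangle inequality finishes the proof.
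\end{proof}

For instance, let $X$ consist of two equally likely points, with $k=\operatorname{diag}(1,-1)$ and $y=1$. All four assumptions hold, with fixed constants, once each point has been drawn at least $m/3$ times. Yet the estimator is inconsistent for $r<1$.

\subsection{Capacity of the Hilbert ball}

\begin{proposition}\label{prop:inf}
There are $\HK$ and $\rho$ that satisfy Assumptions~\ref{a1} and~\ref{a2}, satisfy \eqref{eq:U} for every $s>0$, and have the following property. Almost surely, for all large $m$, Assumption~\ref{a4} holds and
\[
\|\pi_{M^*}(\fz)-f_\rho\|_\rho^2\ge\tfrac12(1-2/m)^2\qquad\text{for all }r>0\text{ and }\lambda\ge1/m .
\]
\end{proposition}

\begin{proof}
Let $X=\{1,2,\dots,\infty\}$ with the metric $|1/i-1/j|$, and let $\rho_X(\{j\})=2^{-j}$. Put $k(1,1)=1$ and $k(j,j)=-16^{-j}$ for $2\le j<\infty$, and let $k=0$ elsewhere. Then
\[
\kr ff=f(1)^2-\sum_{j\ge2}16^jf(j)^2 .
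\]
Let $y=f_\rho(x)=\mathbf 1_{\{x=1\}}$ and $M=M^*=1$. Functions in $U$ satisfy $|f(1)|\le1$ and $|f(j)|\le4^{-j}$ for $j\ge2$. Hence $\log\mathcal N(U,\varepsilon)$ is $O(\log^2(2/\varepsilon))$ for $\varepsilon\le1$ and zero for $\varepsilon>1$, which gives \eqref{eq:U}. Let $p_j$ be the empirical frequency of $j$. The nonzero eigenvalues of $\bm K$ are the numbers $mp_jk(j,j)$ for sampled $j$. So Assumption~\ref{a4} eventually holds for any $\eta_1,\eta_2\in(0,1]$.

The probability that no input $j$ satisfies $2^j\ge\sqrt m$ is at most $e^{-\sqrt m}$. By the Borel--Cantelli lemma, for all large $m$ the sample contains the point $1$ and some $j\ge2$ with $16^j\ge m^2$. The span in \eqref{eq:est} consists of all functions supported on the sampled points. Put $b=\fz(1)$. Change the value of $\fz$ at $1$ to zero, and increase its squared value at $j$ by $p_1b^2/p_j$. This preserves the empirical norm, so the resulting change in $F$ is nonnegative:
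\[
0\le2p_1b-\lambda b^2-\lambda16^jp_1b^2/p_j\le p_1(2b-mb^2).
\]
Thus $0\le b\le2/m$, and the point $1$ alone contributes the claimed error.
\end{proof}

\rem The proof in \cite{LSHYS} treats as a constant the ratio of the largest to the smallest modulus of the negative eigenvalues of $\bm K$. Adding the boundedness of this ratio to \eqref{eq:U} leads to a case of Theorem~\ref{thm:ext}, since it forces $\dim\mathcal H_-<\infty$.

To see this, write the integral operator of $k$ as $SJS^*$, where $Jf=f_+-f_-$ and $S:\HK\to L^2_{\rho_X}$ is the inclusion. As $S$ is injective, its Hilbert adjoint $S^*$ has dense range. If $\dim\mathcal H_-=\infty$, the operator therefore has infinitely many negative eigenvalues $\mu_1\le\mu_2\le\cdots$, which tend to zero. For a symmetric square-integrable kernel, the ordered spectrum of $\bm K/m$ with its diagonal deleted converges almost surely in $\ell^2$ to that of the integral operator \cite{KG00}. Here the diagonal has operator norm $O(1/m)$. So the lower limit of the ratio is at least $\mu_1/\mu_n$ for every $n$, and the ratio tends to infinity.

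\section{Conclusion}\label{sec:con}

The learning rates of \cite{LSHYS} follow from a norm comparison implied by their capacity assumption, together with one quadratic inequality. The argument covers every radius $r\ge\|f_\rho\|_\rho$ and gives the rate $1/m$ whenever $\lambda\le m^{-1/2}$. When capacity is measured on the Hilbert ball, the rate \eqref{eq:rate} still holds with finitely many negative directions, while infinitely many can make the estimator inconsistent.

\appendix

\section{Proof for the Infinite-Dimensional Extension}\label{app}

We prove Theorem~\ref{thm:ext}. Steps 1 and 2 show that $\fz$ nearly satisfies the basic inequality of ordinary kernel ridge regression. They use the compactness argument of Ehrling's lemma and the projection argument of the representer theorem. Step 3 is a version of the standard bound for clipped estimators, cf.\ \cite[Chapter 7]{SC08} and \cite{SHS09}. The positive constants $c,C,C'$ do not depend on $m$, $\delta$ or $r$.

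\medskip\noindent{\bf Step 1: A lower bound for the regularizer.}
There is $A>0$ such that
\[
\hn{f_-}^2\le\tfrac18\hn f^2+\tfrac A2\|f\|_\rho^2\qquad\text{for all }f\in\HK .
\]
Otherwise there are unit vectors $f_n$ with $\hn{(f_n)_-}^2>1/8$ and $\|f_n\|_\rho\to0$. A weakly convergent subsequence converges pointwise and boundedly. Its limit is continuous and vanishes almost everywhere, so it is zero. Since $\dim\mathcal H_-<\infty$, we get $(f_n)_-\to0$ in norm along this subsequence, a contradiction.

By \eqref{eq:U}, the set $U$ is totally bounded in $C(X)$. Apply Hoeffding's inequality to $f^2$ for each $f$ in a fixed, sufficiently fine finite net of $U$. Outside an event of probability $Ce^{-cm}$, this gives $\|f\|_\rho^2\le\|f\|_m^2+1/(4A)$ for all $f\in U$. By homogeneity,
\begin{equation}\label{eq:coer}
\kr ff=\hn f^2-2\hn{f_-}^2\ge\tfrac12\hn f^2-A\|f\|_m^2\qquad\text{for all }f\in\HK .
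\end{equation}
If $A\lambda>1/2$ or $Ce^{-cm}>\delta/4$, then $\lambda+\log(2/\delta)/m$ is bounded below by a positive constant, and the theorem holds because the error is at most $4M^2$. We may thus assume that $A\lambda\le1/2$ and that \eqref{eq:coer} holds with confidence $1-\delta/4$.

\medskip\noindent{\bf Step 2: The basic inequality.}
We claim that $F(\fz)\le F(g)$ for every $g\in\HK$ with $\|g\|_m\le r$. By \eqref{eq:coer}, the closed subspace $N=\{f:\|f\|_m=0\}$ is a Hilbert space under $\kr\cdot\cdot$. The Riesz theorem gives $u\in N$ such that the functional $\kr{g-u}\cdot$ vanishes on $N$. This functional is then a linear combination of the evaluations at the $x_i$. Hence $g-u\in\mathcal B(r)$, and $F(g-u)=F(g)-\lambda\kr uu\le F(g)$, which proves the claim.

Taking $g=0$ and using \eqref{eq:coer} gives $\frac12\|\fz\|_m^2\le2M\|\fz\|_m$, so $\|\fz\|_m\le4M$. Next apply Lemma~\ref{lem:noise} with $V=\mathbb Rf_\rho$ and $\delta/4$, and take $g=\theta f_\rho$ as in \eqref{eq:Delta}. Then $\Delta\le w$, so $\Ez(g)\le\Ez(f_\rho)+3w^2$. Using \eqref{eq:coer} again,
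\begin{equation}\label{eq:basic}
\Ez(\fz)-\Ez(f_\rho)+\tfrac\lambda2\hn\fz^2\le3w^2+\lambda\big(\hn{f_\rho}^2+16AM^2\big).
\end{equation}

\medskip\noindent{\bf Step 3: The sample error.}
The functional
\[
G(f)=\|\pi_M(f)-f_\rho\|_\rho^2-2\big(\Ez(\pi_M(f))-\Ez(f_\rho)\big)
\]
is $12M$-Lipschitz for $\|\cdot\|_\infty$. For a fixed $f$, the variable $Z=(\pi_M(f)(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|Z|\le4M^2$, $\mathbb EZ=\|\pi_M(f)-f_\rho\|_\rho^2$ and $\mathbb EZ^2\le16M^2\mathbb EZ$. Bernstein's inequality gives, with confidence $1-e^{-\tau}$,
\[
\mathbb EZ-\frac1m\sum_iZ_i\le\sqrt{\frac{32M^2\tau\,\mathbb EZ}m}+\frac{16M^2\tau}{3m}\le\frac12\mathbb EZ+\frac{64M^2\tau}{3m},
\]
and hence $G(f)\le43M^2\tau/m$.

Put $t=m^{-(2-s\gamma)/(2+s)}$, so that $(\lambda t)^{-s/2}=mt$. By \eqref{eq:U}, the set $U$ has a $\sqrt{\lambda t}$-net $Q$ with $\log|Q|\le C_smt$. For every integer $j\ge1$, apply the last bound to each element of $jQ$, with $\tau_j=C_smt+\log(4j^2/\delta)$. The total failure probability is below $\delta/2$. Any $f\in\HK$ lies within $j\sqrt{\lambda t}$ of $jQ$ for $j=\lfloor\hn f\rfloor+1$. Also $\log(j^2)/m\le2j\sqrt{\lambda t}$, since $\lambda,t\ge1/m$. Therefore, for all $f\in\HK$,
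\begin{equation}\label{eq:unif}
G(f)\le C\Big((\hn f+1)\sqrt{\lambda t}+t+\frac1m\log\frac2\delta\Big)
\le\lambda\hn f^2+C'\Big(\lambda+t+\frac1m\log\frac2\delta\Big).
\end{equation}

\medskip\noindent{\bf Step 4: The learning rate.}
Add twice \eqref{eq:basic} to \eqref{eq:unif} at $f=\fz$, and use $\Ez(\pi_M(\fz))\le\Ez(\fz)$. With confidence $1-\delta$,
\[
\|\pi_{M^*}(\fz)-f_\rho\|_\rho^2\le\|\pi_M(\fz)-f_\rho\|_\rho^2\le C\Big(\lambda+t+\frac1m\log\frac2\delta\Big),
\]
which gives the stated rate. To compare exponents, put $v=\gamma-\frac1{1+s}$, so that $\frac{2-s\gamma}{2+s}=\frac1{1+s}-\frac{sv}{2+s}$. If $v\le0$, this is at least the third entry of \eqref{eq:Theta}. If $v>0$, it is at least the fifth entry, which equals $\frac{1-s\epsilon}{1+s}-s(2+s)v$. Since also $\gamma\ge\gamma\beta$, we obtain $\Theta'\ge\Theta$. \qed

\end{document}
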